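# A Characterization of the Strongly Star-Shaped Conic Preferences for which Stable Sets Always Exist

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider preferences generated by a closed strongly star-shaped conic set $K$ of the class introduced by Rubinov and Gasimov in a real Banach space. We prove that every compact set has a von Neumann–Morgenstern stable set (with internal stability taken with respect to $\operatorname{int}K$) if and only if either a continuous linear functional increases along the strict preference, or $K$ is, up to the addition of reverse comparisons, a union of two convex cones. For every other $K$ of this class, the compact sets that have a stable set are nowhere dense.

**Key words.** kernels, non-transitive preferences, scalarization, stable sets, vector optimization.

## 1. Introduction

When preferences are given by a closed pointed convex cone, the minimal points of a compact set solve the problem of choice completely: none of them dominates another, and together they dominate the whole set (see [9]). Without transitivity there may be no minimal points. For example, suppose that objects are evaluated by four criteria, and consider three rules. Under the first, $x$ dominates $y$ if it is no worse in at least three criteria. Under the second, it must be no worse in both criteria of one of the pairs $\{1,2\}$, $\{3,4\}$. The third rule also admits the pair $\{1,3\}$. For each rule there is a set of four objects with no minimal element.

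The classical substitute for the set of minimal points is a *stable set* in the sense of von Neumann and Morgenstern [17], that is, a subset with the two properties just mentioned. In graph theory such subsets are called kernels, and Roy [14] introduced them into multi-criteria choice. We shall see that stable sets always exist for the second rule above, but not for the first or the third.

Rubinov and Gasimov [15] developed vector optimization for a large class $\mathcal K(X)$ of strongly star-shaped conic sets in a Banach space $X$. This class contains the three examples. Their scalarization tests whether a given point is minimal, but does not address existence. In this paper we determine all $K\in\mathcal K(X)$ for which every compact set has a stable set.

For arbitrary finite relations the existence of a stable set is NP-complete [3], and the literature offers mainly sufficient conditions. It is enough that there are no odd cycles [13], that the strict part of the relation is acyclic [4], or that the underlying graph is perfect and every clique has a kernel [2]. Sands, Sauer and Woodrow [16] showed that a union of two pre-orders on a finite set always has a kernel. This contains the stable marriage theorem of Gale and Shapley [6] (see [5]) and was recently extended in [7]. Topological conditions for infinite sets are studied in [1]. Closest to our question are the papers [8, 11] on stable sets of voting games and their relation to Nakamura's condition [12] for a nonempty core.

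We prove that within $\mathcal K(X)$ two of these mechanisms account for everything. Every compact set has a stable set if and only if one of the following conditions holds:

**(L)** some continuous linear functional is positive on $\operatorname{int}K\setminus(-K)$;

**(M)** there are closed convex cones $K_1,K_2$ such that
$$K_1\cup K_2\subset K\subset (K_1\cup K_2)\cup-(K_1\cup K_2).$$

Condition (L) is a linear scalarization of the strict preference. Condition (M) says that $K$ makes the comparisons of two pre-orders and, in addition, only reverses of these comparisons. Thus we obtain, for this class, a converse to the Sands–Sauer–Woodrow theorem. If both conditions fail, an open dense family of compact sets has no stable set. No smoothness of $K$ is assumed. Internal stability is understood with respect to $\operatorname{int}K$, as for weakly minimal points. For finite sets in general position this is the classical notion.

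The main task is the necessity of (L) or (M). We use only two obstructions: odd cycles whose non-consecutive points are incomparable, and cycles whose points are all comparable. Their absence imposes a parity condition on normals to $K$. This divides the normals into two families, from which the two convex cones are built. The argument has an analogue in McKinney's description of unions of two convex sets by means of odd polygons [10], although we do not use that result.

The paper is organized as follows. Section 2 contains notation and the two results that we quote. Section 3 gives the sufficiency of (L) and (M). Cycles are examined in Section 4, and normals in Section 5. The main theorem is proved in Section 6. In Section 7 we apply it to rules based on coalitions of criteria.

## 2. Preliminaries

Let $X$ be a real Banach space. We write $\operatorname{int}A$, $\operatorname{bd}A$ and $\operatorname{cl}A$ for the interior, boundary and closure of $A$, and put $\pm A=A\cup(-A)$. A set is *conic* if it is invariant under multiplication by positive numbers.

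A closed conic set $K$ belongs to $\mathcal K(X)$ if there is $u\in\operatorname{int}K$ such that no ray from $u$ meets $\operatorname{bd}K$ twice and $K$ contains no line parallel to $u$. We use only the following description, which may be taken as the definition.

THEOREM 2.1 ([15], Proposition 3.1, Corollary 3.1 and Theorem 3.1). *A set $K$ belongs to $\mathcal K(X)$ if and only if $K=\{x:p(-x)\le0\}$, where $p:X\to\mathbb R$ is continuous and positively homogeneous and, for some $u\in X$, satisfies $p(x+tu)=p(x)+t$ for all $x\in X$, $t\in\mathbb R$.*

THEOREM 2.2 ([16]). *Let $\le_1,\le_2$ be pre-orders on a finite set $S$. There is $A\subset S$ such that no two distinct elements of $A$ are comparable in either pre-order, and each $s\in S$ satisfies $a\le_1s$ or $a\le_2s$ for some $a\in A$.*

Fix $K\in\mathcal K(X)$. Write $X=Y\times\mathbb R$ with $u=(0,1)$, and let $\pi:X\to Y$ be the projection. Then $K$ is the epigraph of the continuous positively homogeneous function $f(y)=p(-y,0)$. In particular, $\operatorname{bd}K$ is nowhere dense and contains $0$. The open conic sets
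$$P=\operatorname{int}K\setminus(-K),\qquad I=\operatorname{int}K\cap(-\operatorname{int}K),\qquad N=X\setminus(\pm K)$$
describe strict preference, mutual domination and incomparability. The sets $I$ and $N$ are symmetric. Put
$$F(y)=\max\{f(y),-f(-y)\},\qquad \omega(y)=(y,F(y)),$$
$$w(y)=f(y)+f(-y),\qquad Y_N=\{y:w(y)>0\}.$$

PROPOSITION 2.1.

(1) *$P=\{(y,t):t>F(y)\}$ and $F(y)+F(-y)=|w(y)|$. Hence $P\cap(-\operatorname{cl}P)=\emptyset$, and $\operatorname{cl}P+\eta u\subset P$ for $\eta>0$.*

(2) *The set $X\setminus(\pm\operatorname{cl}P)=\{(y,t):-F(-y)<t<F(y)\}$ is the disjoint union of $I$ and $N$. Moreover, $\pi(N)=Y_N$ and $\pi(I)=\{y:w(y)<0\}$.*

(3) *$N\cup(-P)$ is dense in $X\setminus K$.*

*Proof.* Over a point $y$, the set $K$ is the ray $t\ge f(y)$ and $-K$ is the ray $t\le-f(-y)$. Their interiors are given by the strict inequalities. All assertions follow by comparing the two end-points. ∎

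## 3. Stable Sets and their Properties

DEFINITION 3.1. A subset $A$ of $S\subset X$ is a *stable set* of $S$ if
$$(A-A)\cap\operatorname{int}K=\emptyset,\qquad S\subset A+K.$$
We call $K$ *solvable* if every nonempty compact subset of $X$ has a stable set.

A nonempty finite set is *generic* if no difference of two distinct points of it lies in $\operatorname{bd}K$. The stable sets of a generic set are exactly its von Neumann–Morgenstern solutions for the relation "$x$ dominates $y$ if $y-x\in K$". We equip the family of nonempty compact subsets of $X$ with the Hausdorff metric. Generic sets are dense in it.

PROPOSITION 3.1. *The family $\mathcal S$ of nonempty compact sets that have a stable set is closed. If it contains all generic sets, then $K$ is solvable. Otherwise $\mathcal S$ is nowhere dense.*

*Proof.* Let $S_k\to S$ and let $A_k$ be stable in $S_k$. We may assume that $A_k$ is closed, since its closure is also stable. The set $S\cup\bigcup_kS_k$ is compact, so a subsequence of $(A_k)$ converges to a compact set $A\subset S$. Since $\operatorname{int}K$ is open and $K$ is closed, $A$ is stable in $S$. This proves the first two assertions.

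Let $T$ be a generic set with no stable set, and let $S$ be any generic set. For small $\varepsilon>0$, the set $S+\varepsilon T$ consists of disjoint clusters $T_s=s+\varepsilon T$. Moreover, for $s\ne s'$ the set $T_s-T_{s'}$ either lies in $\operatorname{int}K$ or misses $K$.

Suppose that $A$ is stable in $S+\varepsilon T$, and take $s$ with $A\cap T_s\ne\emptyset$. By internal stability, no point of $A\setminus T_s$ dominates a point of $T_s$. So $A\cap T_s$ is stable in $T_s$, which is impossible. Hence the complement of $\mathcal S$ is dense. ∎

PROPOSITION 3.2. *If (L) or (M) holds, then $K$ is solvable.*

*Proof.* By Proposition 3.1 it suffices to consider a finite set $S$.

Let a linear functional $\ell$ be positive on $P$. Choose $a_1$ minimizing $\ell$ on $S$ and delete the points of $a_1+K$. Choose $a_2$ minimizing $\ell$ on the remainder, and continue until nothing is left. If $i<j$, then $a_j-a_i\notin K$. If also $a_i-a_j\in\operatorname{int}K$, then $a_i-a_j\in P$, contrary to $\ell(a_i)\le\ell(a_j)$. So the chosen points form a stable set.

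If (M) holds, apply Theorem 2.2 to the pre-orders generated by $K_1$ and $K_2$. The resulting set $A$ satisfies $S\subset A+(K_1\cup K_2)\subset A+K$. Differences of distinct points of $A$ lie outside $\pm(K_1\cup K_2)$, hence outside $K$. ∎

## 4. Cycles

DEFINITION 4.1. A *cycle* of length $m$ is a sequence $(v_1,\dots,v_m)$ in $\operatorname{cl}P$ with sum zero and with at least one term in $P$. It is *strict* if all terms lie in $P$. Its *chords* are the sums of $j$ cyclically consecutive terms, $2\le j\le m-2$. A cycle is a *hole* if all its chords lie in $N$, and is *complete* if all its chords lie in $\pm\operatorname{int}K$.

Every cycle has length at least three, and a cycle of length three is an odd hole. The negative of a chord is a chord.

We shall use two kinds of perturbation. First, every cycle is a limit of strict cycles: subtract $(m-1)\eta u$ from a term in $P$ and add $\eta u$ to all other terms. Secondly, strict cycles form an open subset of the space $\{(v_i):\sum v_i=0\}$, and the sum of any nonempty proper subset of the terms is an open map from this space onto $X$. So a small perturbation moves all these sums out of a given nowhere dense set. Small perturbations preserve holes and complete cycles.

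PROPOSITION 4.1.

(1) *Condition (L) fails if and only if there is a cycle.*

(2) *If there is an odd hole or a complete cycle, then some generic set has no stable set.*

*Proof.* (1) Clearly (L) excludes cycles. If there is no cycle, the open convex set $\operatorname{conv}P$ does not contain $0$, and the separation theorem gives (L).

(2) We may assume that the cycle is strict and that its chords avoid $\operatorname{bd}K$. The points $x_j=v_1+\dots+v_j$, indexed modulo $m$, form a generic set. In it $x_{j-1}$ dominates $x_j$, but not conversely. For a hole there are no other comparisons, so members and non-members of a stable set must alternate. This is impossible for odd $m$. For a complete cycle a stable set must be a singleton $\{x_j\}$, which fails to dominate $x_{j-1}$. ∎

From here through Proposition 6.2 we make the following assumption.

**(A)** *$X$ is finite-dimensional, (L) fails, and there are no odd holes and no complete cycles.*

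Since there are no cycles of length three,
$$(P+\operatorname{cl}P)\cap(-\operatorname{cl}P)=\emptyset.\tag{4.1}$$

PROPOSITION 4.2. *Let $(x,z,c,c')$ be a cycle with $c,c'\in P$. Then $z+c$ and $z+c'$ lie in $I\cup N$, and at least one of them lies in $N$.*

*Proof.* By (4.1), neither $z+c$ nor its negative $x+c'$ lies in $-\operatorname{cl}P$. So $z+c\in I\cup N$, and likewise for $z+c'$. If both were in $I$, the cycle $(c,z,c',x)$ would be complete. ∎

PROPOSITION 4.3. *The sets $N$ and $I$ are nonempty.*

*Proof.* If $N=\emptyset$, any strict cycle whose chords avoid $\operatorname{bd}K$ is complete. So $N\ne\emptyset$.

Suppose that $I=\emptyset$. Then a cycle is a hole as soon as none of its chords lies in $\operatorname{cl}P$. Let $(v_1,\dots,v_m)$ be a strict cycle of least length, so that $m\ge4$. A chord in $\operatorname{cl}P$ would give a shorter cycle, hence this cycle is a hole. We shall construct a hole of length $m+1$. One of the two holes is then odd, contrary to (A).

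Choose $\varepsilon>0$ such that $v_3+sv_1$ and $v_m+sv_1$ lie in $P$ for $0\le s\le\varepsilon$. The set $J=\{s\in[0,1]:v_2+sv_1\in P\}$ contains $0$ but not $1$. Take $s\in J$ with $s>\sup J-\varepsilon$, and put $v=v_2+sv_1$ and $\rho=1-s$. The closed sets
$$\{t\in[0,\rho]:v_m+tv_1\in\operatorname{cl}P\},\qquad\{t\in[0,\rho]:v_3+(\rho-t)v_1\in\operatorname{cl}P\}$$
are nonempty. They are disjoint, since a common point would give the cycle
$$(v,\ v_3+(\rho-t)v_1,\ v_4,\dots,v_{m-1},\ v_m+tv_1)$$
of length $m-1$. Hence some $t\in[0,\rho]$ lies in neither set. Necessarily $t>\varepsilon$ and $\rho-t>\varepsilon$.

Consider the strict cycle
$$(tv_1,\ v,\ (\rho-t)v_1,\ v_3,\dots,v_m).$$
By the minimality of $m$, no chord of three or more terms lies in $\operatorname{cl}P$, and neither does $v_i+v_{i+1}$ for $3\le i<m$. The chords $v_m+tv_1$ and $(\rho-t)v_1+v_3$ are outside $\operatorname{cl}P$ by the choice of $t$. The two remaining chords, $v+tv_1$ and $v+(\rho-t)v_1$, are outside $P$ by the choice of $s$. Now replace $v$ by $v-\eta u$ and $v_3$ by $v_3+\eta u$. For small $\eta>0$ all chords are outside $\operatorname{cl}P$, and we have the required hole. ∎

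A strict cycle $(a,a',b,b')$ is called *split* if $a+a'\in I$. This property is preserved if we exchange $a$ with $a'$, $b$ with $b'$, or the pair $(a,a')$ with $(b,b')$. By Proposition 4.2, every split cycle satisfies
$$a+b,\quad a+b',\quad a'+b,\quad a'+b'\ \in N.\tag{4.2}$$

Put
$$Q=(P+P)\cap-(P+P),\qquad Q_I=Q\cap I,\qquad Q_N=Q\cap N.$$
These sets are open, conic and symmetric, and $Q=Q_I\cup Q_N$ by (4.1). The elements of $Q_I$ are the sums $a+a'$ of split cycles. We now show that cycles of length four are abundant.

PROPOSITION 4.4.

(1) *$\pi(Q)$ is dense in $Y$. In particular, $Q_I$ and $Q_N$ are nonempty.*

(2) *There is a split cycle $(a,a',b,b')$ with $\pi(a),\pi(b)\in Y_N$.*

(3) *$\dim X\ge4$.*

*Proof.* Let $G=Y\setminus\operatorname{cl}Y_N$, $B=\operatorname{bd}G$ and $G'=Y\setminus\operatorname{cl}G$. These symmetric conic sets partition $Y$. The open sets $G\supset\pi(I)$ and $G'\supset Y_N$ are nonempty, and $0\in B\subset\operatorname{cl}Y_N\subset\operatorname{cl}G'$.

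Since $w\le0$ on $G$ and $w>0$ on $Y_N$, we have $w=0$ on $B$. Thus $\omega(-y)=-\omega(y)$ for $y\in B$. Consequently
$$F(y_1+y_2)\ge F(y_1)+F(y_2),\qquad y_1,y_2\in B.\tag{4.3}$$
Indeed, otherwise $\omega(y_1)+\omega(y_2)$, $-\omega(y_1)$, $-\omega(y_2)$ would form a cycle of length three.

Let $y$ lie in one of the sets $G,G'$ and $d$ in the other. Then $y$ and $d$ span a plane $\Pi$. For large $|\lambda|$ the point $y+\lambda d$ lies in the same set as $d$, so the line $y+\mathbb Rd$ meets $B$ on both sides of $y$. Hence $\Pi$ has a basis $y_1,y_2\in B$. It follows that $B+B=Y$. By (4.3), the linear function
$$h_\Pi(\alpha y_1+\beta y_2)=\alpha F(y_1)+\beta F(y_2)=F(\alpha y_1)+F(\beta y_2)$$
satisfies $h_\Pi\le F$ on $\Pi$.

The function $F$ has no linear minorant $\xi$ on $Y$, since $t-\xi(y)$ would then be positive on $P$. Therefore $\Pi\ne Y$, which proves (3).

Let $D$ be the set of points $y$ that admit representations
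$$y=y_1+y_2=y_3+y_4,\qquad y_i\in B,\qquad F(y_1)+F(y_2)<F(y_3)+F(y_4).\tag{4.4}$$
We claim that $D$ is dense. Otherwise, since $B$ is nowhere dense, some open ball $V$ disjoint from $D$ lies in one of the sets $G,G'$. Let $O$ be the other set. On $V$ the formula $h(y_1+y_2)=F(y_1)+F(y_2)$, with $y_1,y_2\in B$, defines a function unambiguously. If $\Pi$ is spanned by $y\in V$ and $d\in O$, then $h=h_\Pi$ on $V\cap\Pi$. Hence $h$ is positively homogeneous, and is affine on every segment in $V$ whose direction lies in $O$.

Choose a basis of $Y$ in the open set $O$, and an open box $V'\subset V$ with respect to this basis. On $V'$ the function $h$ is affine in each coordinate, so it is a polynomial. Its second derivative in every direction of $O$ vanishes, so its Hessian is zero. By homogeneity, $h$ agrees on $V'$ with a linear function $\xi$.

Fix $y\in V'$. For each $d\in O$ we have $h_\Pi=\xi$ on the plane $\Pi$ spanned by $y$ and $d$, whence $F(d)\ge\xi(d)$. Thus $F\ge\xi$ on $B\subset\operatorname{cl}O$. By (4.3), $F\ge\xi$ on $B+B=Y$. This contradiction proves the claim.

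Given (4.4), choose $t$ strictly between the two sums. For suitable $\eta,\eta'>0$, the vectors
$$a=\omega(y_1)+\eta u,\quad a'=\omega(y_2)+\eta u,\quad b=\omega(-y_3)+\eta'u,\quad b'=\omega(-y_4)+\eta'u$$
lie in $P$ and satisfy $a+a'=(y,t)=-(b+b')$. So $D\subset\pi(Q)$, which gives (1).

If $y\in D\cap G$, this cycle is split. Since $\pi(a),\pi(b)\in B\subset\operatorname{cl}Y_N$, a small change of $a$ and $b$, compensated in $a'$ and $b'$, gives (2). ∎

## 5. Admissible Functionals and their Properties

Let $W=\omega(Y_N)$. This conic set is the wall between $P$ and $N$. By Proposition 2.1, all points close to a given $x\in W$ and outside $\operatorname{cl}P$ belong to $N$. The same proposition gives
$$\operatorname{bd}N\setminus(-\operatorname{cl}P)\subset W.\tag{5.1}$$

A linear functional $\ell\ne0$ is a *normal* at $x\in W$ if, whenever $\ell(v)<0$, we have $x+\delta v\in N$ for all sufficiently small $\delta>0$. Taking $v=x$, $v=-x$ and $v=u$, we see that $\ell(x)=0$ and $\ell(u)\ge0$. We obtain normals by the usual nearest-point construction of nonsmooth analysis.

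PROPOSITION 5.1. *Let $x_0\in W$, and suppose that the open segment between $x_0$ and a point $z\ne x_0$ lies in $N$. Then arbitrarily close to $x_0$ there is a point of $W$ with a normal $\ell$ such that $\ell(z)<0$ and $\ell(x_0+z)<0$. In particular, the points that have a normal are dense in $W$.*

*Proof.* Use a Euclidean norm and put $z(\tau)=x_0+\tau(z-x_0)$. For $r>0$ let $\tau_r$ be the largest $\tau\in[0,1/2]$ with $\operatorname{dist}(z(\tau),\operatorname{cl}P)\le r$. Then $\tau_r\to0$ as $r\to0$. For small $r$ the point $c=z(\tau_r)$ is therefore at distance exactly $r$ from $\operatorname{cl}P$.

Let $x\in\operatorname{cl}P$ be nearest to $c$. For small $r$ it is close to $x_0$, and so belongs to $W$. The open ball of radius $r$ about $c$ misses $\operatorname{cl}P$, hence $\ell=\langle x-c,\cdot\rangle$ is a normal at $x$.

Since $\|z(\tau)-x\|>r$ for $\tau_r<\tau\le1/2$, we have $\ell(z-x_0)\le0$. Hence $\ell(z(\tau))\le\ell(c)=-r^2$ for all $\tau\ge\tau_r$. Take $\tau=1$ and $\tau=1/2$. For the last assertion use $z=x_0-\eta u$ with small $\eta>0$. ∎

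DEFINITION 5.1. Let $\ell$ be a linear functional. An *$\ell$-path* of length $r\ge1$ is a sequence $(v_1,\dots,v_r)$ in $P$ such that

(1) every sum of two or more consecutive terms lies in $N$;

(2) $\ell$ is negative on every initial sum $v_1+\dots+v_j$ and every final sum $v_j+\dots+v_r$.

The functional $\ell$ is *admissible* if $\ell\ne0$, $\ell(u)\ge0$ and every $\ell$-path has odd length. The set of admissible functionals is denoted by $\mathcal L$.

For $\ell\in\mathcal L$ we have
$$v,v'\in\operatorname{cl}P,\quad\ell(v)<0,\quad\ell(v')<0\ \Longrightarrow\ v+v'\notin N.\tag{5.2}$$
Indeed, otherwise $(v+\eta u,v'+\eta u)$ would be an $\ell$-path for small $\eta>0$.

PROPOSITION 5.2. *Let $\ell\in\mathcal L$, let $(a,a',b,b')$ be a split cycle, and let $e=a+a'$. Then $\ell(e)\ne0$. If $\ell(e)>0$, then $\ell(a)\ge0$ and $\ell(a')\ge0$.*

*Proof.* By (4.2) and (5.2), $\ell$ cannot be negative both at one of $a,a'$ and at one of $b,b'$. If $\ell(e)>0$, it is negative at $b$ or $b'$, which gives the second assertion.

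If $\ell(e)=0$, perturb each pair, keeping its sum, so that $\ell(a)\ne0$ and $\ell(b)\ne0$. Then $\ell$ is negative at a member of each pair, a contradiction. ∎

Thus admissible functionals do not vanish on $Q_I$. We call two of them *linked* if their product has constant sign on $Q_I$, and *opposite* if this sign is negative. Being linked is an equivalence relation.

PROPOSITION 5.3. *Let $\ell\in\mathcal L$, and let $\ell'$ be a normal at a point $x\in W$ with $\ell(x)<0$. Then $\ell'$ is admissible and opposite to $\ell$.*

*Proof.* Let $(v_1,\dots,v_r)$ be an $\ell'$-path. For small $\delta>0$ consider the sequence
$$(x,\ \delta v_1,\dots,\delta v_r,\ x).$$
Since $\ell'$ is a normal at $x$, every sum of two or more consecutive terms lies in $N$. Since $\ell(x)<0$, the functional $\ell$ is negative on all initial and final sums. Replacing $x$ by $x+\eta u$ with small $\eta>0$, we get an $\ell$-path of length $r+2$. So $r$ is odd and $\ell'\in\mathcal L$.

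Suppose that $\ell$ and $\ell'$ are not opposite. As $Q_I$ is symmetric, both are negative at some $e\in Q_I$. Write $e=a+a'$ with $a,a'\in P$ and $\ell(a)<0$. Choose $\delta>0$ with $x+\delta e\in N$. Then choose $\eta>0$ so small that $\tilde x=x+\eta u\in P$ satisfies $\ell(\tilde x)<0$ and $\tilde x+\delta e\in N$.

For large $\lambda$ we have $\tilde x+\lambda e\in I$. By Proposition 2.1(2) and connectedness, $q=\tilde x+\lambda e$ lies in $\pm\operatorname{cl}P$ for some $\lambda>\delta$. If $q\in\operatorname{cl}P$, then
$$\tilde x+\delta e=(1-\delta/\lambda)\tilde x+(\delta/\lambda)q$$
contradicts (5.2). If $-q\in\operatorname{cl}P$, apply Proposition 4.2 to the cycle $(-q,\lambda a,\lambda a',\tilde x)$. Since $\lambda a+\lambda a'\in I$, we get $\lambda a+\tilde x\in N$. This again contradicts (5.2). ∎

The next proposition supplies admissible functionals. The idea is to insert a very small path into a side of a hole of length four.

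PROPOSITION 5.4. *Let $d\in Q_N$.*

(1) *There are opposite functionals $\ell_1,\ell_2\in\mathcal L$, both negative at $d$.*

(2) *Any two admissible functionals that are negative at $d$ are linked.*

*Proof.* Write $d=a+b=-(c+c')$ with $a,b,c,c'\in P$. By (4.1), the segment $[a,b]$ misses $-\operatorname{cl}P$. Its midpoint lies in $N$. Take the maximal open subsegment that lies in $N$ and contains the midpoint. By (5.1) its end-points lie in $W$. Multiplying them by positive numbers, we obtain $x_1,x_2\in W$ with
$$d=x_1+x_2,\qquad\alpha x_1+\beta x_2\in N\quad(\alpha,\beta>0).$$

By Proposition 4.2, applied to $(x_1,x_2,c,c')$, we may assume that $c+x_2\in N$. Fix $\varepsilon\in(0,1)$ with $c+x_2+\varepsilon x_1\in N$. Every $x\in W$ sufficiently close to $x_1$ satisfies
$$c+x_2+\varepsilon x,\quad x_2+\varepsilon x,\quad x_2+x\ \in N,\qquad-(c+x_2+x)\in P.\tag{5.3}$$

We claim that every normal $\ell$ at such a point $x$ is admissible. Let $(v_1,\dots,v_r)$ be an $\ell$-path with sum $v$. For small $\delta>0$,
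$$\bigl(c,\ x_2,\ \varepsilon x,\ \delta v_1,\dots,\delta v_r,\ (1-\varepsilon)x,\ -(c+x_2+x+\delta v)\bigr)$$
is a cycle of length $r+5$. Up to sign, each chord is a sum of at least two, but not all, of the first $r+4$ terms, taken consecutively. There are three cases.

- The sum begins with $c$ or $x_2$. It then equals $c+x_2$, or differs by $O(\delta)$ from one of the three elements of $N$ in (5.3).
- The sum involves only the terms $\delta v_j$. It lies in $N$ by Definition 5.1(1).
- The sum has the form $\alpha x+\delta\sigma$, where $\alpha\in\{\varepsilon,1-\varepsilon,1\}$ and $\sigma$ is an initial or final sum of the path. It lies in $N$ for small $\delta$, because $\ell(\sigma)<0$.

So for small $\delta$ the cycle is a hole. Hence $r+5$ is even and $r$ is odd, as claimed.

By Proposition 5.1 and the claim, there is $x_1'\in W$ close to $x_1$ with an admissible normal $\ell_1$ such that $\ell_1(x_2)<0$ and $\ell_1(d)<0$. By Proposition 5.1 again, there is $x_2'\in W$ close to $x_2$, with $\ell_1(x_2')<0$, which has a normal $\ell_2$ such that $\ell_2(d)<0$. Proposition 5.3 now gives (1).

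For (2), each of the two given functionals is negative at $x_1$ or $x_2$. Choose $x_1',x_2'$ so close to $x_1,x_2$ that each is negative at $x_1'$ or $x_2'$. By Proposition 5.3 each is linked with $\ell_1$ or $\ell_2$, and these two are linked with one another. ∎

PROPOSITION 5.5. *Any two admissible functionals are linked.*

*Proof.* The set $Q_N$ is nonempty, open and symmetric, so each $\ell\in\mathcal L$ is negative at some point of it. By Proposition 5.4, $\ell$ is linked with two mutually opposite functionals. Hence $\ell$ has an opposite $\ell^*\in\mathcal L$.

Suppose that $\ell,k\in\mathcal L$ are not linked. Take the split cycle $(a,a',b,b')$ of Proposition 4.4(2). By (4.2), the four points
$$a+b,\qquad a+b',\qquad a'+b'=-(a+b),\qquad a'+b=-(a+b')$$
lie in $Q_N$. After a small perturbation, none of $\ell,\ell^*,k,k^*$ vanishes at any of them. Apply Proposition 5.4(2) to each of these points and to its negative. It shows that at each of them $\ell$ and $\ell^*$ have one sign, while $k$ and $k^*$ have the other.

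The functional $\ell$ is negative at exactly one point of each opposite pair, and the two points so obtained share a summand. Exchanging $(a,a')$ with $(b,b')$ if necessary, we may assume that these points are $a_0+b$ and $a_0+b'$, where $\{a_0,a_1\}=\{a,a'\}$. Then $\ell,\ell^*$ are negative at $a_0+b$, and $k,k^*$ are negative at $-(a_0+b')=a_1+b$.

Replacing $\ell$ by $\ell^*$ and $k$ by $k^*$ where necessary, we may assume that both are positive at $a+a'$. Proposition 5.2 gives $\ell(a_0)\ge0$ and $k(a_1)\ge0$. Therefore $\ell(b)<0$ and $k(b)<0$.

Since $\ell(u),k(u)\ge0$, both functionals are negative at $\omega(\pi(b))\in W$. Hence both are negative at a nearby point of $W$ that has a normal. By Proposition 5.3 both are linked with this normal, a contradiction. ∎

## 6. Characterization of Solvable Preferences

We continue to assume (A). Fix $\ell_0\in\mathcal L$ and let $Q^+=\{e\in Q_I:\ell_0(e)>0\}$, so that $Q_I=\pm Q^+$. By Proposition 5.5, $\mathcal L$ is the disjoint union of two families. The family $\mathcal L_1$ consists of the functionals positive on $Q^+$, and $\mathcal L_2$ of those negative on $Q^+$. Put
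$$H_i=\{x:\ell(x)\ge0\text{ for all }\ell\in\mathcal L_i\},\qquad i=1,2.$$
These are closed convex cones containing $u$. The openness of $Q^+$ and Proposition 5.4(1) give, respectively,
$$Q^+\subset\operatorname{int}H_1\cap(-\operatorname{int}H_2),\qquad Q_N\cap(H_1\cup H_2)=\emptyset.\tag{6.1}$$

PROPOSITION 6.1.

(1) *$W\setminus H_1\subset\operatorname{bd}H_2$ and $W\setminus H_2\subset\operatorname{bd}H_1$.*

(2) *$P\subset H_1\cup H_2$.*

(3) *$N\cap\operatorname{int}H_i=\emptyset$ for $i=1,2$.*

*Proof.* (1) By symmetry and density, it suffices to consider $x\in W\setminus H_1$ with a normal $\ell'$. Proposition 5.3 gives $\ell'\in\mathcal L_2$. Since $\ell'(x)=0$, we have $x\notin\operatorname{int}H_2$. If $x\notin H_2$, the same proposition gives $\ell'\in\mathcal L_1$, which is impossible.

(2) The closed set $H_1\cup H_2$ is invariant under adding positive multiples of $u$. It contains $\omega(y)$ for $y\in Y_N$ by (1), and for $y\in\pi(Q_I)$ by (6.1). These points $y$ are dense by Proposition 4.4(1), and the assertion follows.

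(3) We first note that
$$\omega(y)\notin\operatorname{int}H_1\cup\operatorname{int}H_2\qquad\text{for }y\in\operatorname{bd}Y_N.\tag{6.2}$$
Indeed, there are $(y_k,t_k)\in Q_N$ with $y_k\to y$. Since $-F(-y_k)<t_k<F(y_k)$ and $w(y)=0$, these points tend to $\omega(y)$. So (6.2) follows from (6.1).

Suppose that the open set $N\cap\operatorname{int}H_1$ is nonempty. It contains a point with the same projection as some point of $Q_N$. The segment between these two points lies in $N$ and, by (6.1), contains a point $q_0\in\operatorname{bd}H_1$.

Fix $e\in Q^+$ and a small $\varepsilon>0$. If $q_0\notin H_2$, then $q_0+\varepsilon e\in(N\cap\operatorname{int}H_1)\setminus H_2$. If $q_0\in H_2$, then $q_0-\varepsilon e\in(N\cap\operatorname{int}H_2)\setminus H_1$. The two situations are symmetric, so assume that there is a point $q\in(N\cap\operatorname{int}H_1)\setminus H_2$.

Since $e\in H_1\cap(-H_2)$, the whole ray $\{q+\lambda e:\lambda\ge0\}$ lies in $\operatorname{int}H_1\setminus H_2$. This ray starts in the open set
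$$\Omega=\{(y,t):y\in Y_N,\ t<F(y)\}$$
and eventually enters $I$, which misses $\Omega$. So it contains a point $(y,t)\in\operatorname{bd}\Omega$. Here $y\in\operatorname{cl}Y_N$ and $t\le F(y)$, whence $\omega(y)\in\operatorname{int}H_1$. By (6.2), $y\in Y_N$, and therefore $t=F(y)$. Thus $(y,t)$ lies in both $W\setminus H_2$ and $\operatorname{int}H_1$, contrary to (1). The argument for $H_2$ is the same. ∎

PROPOSITION 6.2. *Assumption (A) implies (M).*

*Proof.* Let $C_i=\operatorname{conv}(P\cap\operatorname{int}H_i)$ and $K_i=\operatorname{cl}C_i$. The sets $C_i$ are nonempty, open, convex, conic, and invariant under adding positive multiples of $u$. In particular, $u\in K_i$.

By Proposition 6.1(3), $C_i$ misses $N$. Suppose that it meets $-P$. Then there is a strict cycle $(v_1,\dots,v_m)$ with $v_1,\dots,v_{m-1}\in\operatorname{int}H_i$, and we may assume that its chords avoid $\operatorname{bd}K$. Every chord lies in $\pm\operatorname{int}H_i$, hence outside $N$. So the cycle is complete, contrary to (A). Proposition 2.1(3) now gives $C_i\subset K$. Thus $K_1\cup K_2\subset K$.

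It remains to show that $K\subset\pm(K_1\cup K_2)$. By Proposition 4.4(1) and the continuity of $f$, it suffices to consider points of $K$ that lie over $Y_N$ or over $\pi(Q_I)$.

Points of $K$ over $Y_N$ belong to $\operatorname{cl}P$. The boundaries of $H_1$ and $H_2$ are nowhere dense, so Proposition 6.1(2) gives $\operatorname{cl}P\subset K_1\cup K_2$.

Now let $e\in Q^+$, and let $(a,a',b,b')$ be a split cycle with $a+a'=e$. By Proposition 5.2, $a,a'\in H_1$ and $b,b'\in H_2$. This remains true after any small perturbation of each pair that keeps its sum. Hence $a,a'\in\operatorname{int}H_1$ and $b,b'\in\operatorname{int}H_2$, so $e\in K_1\cap(-K_2)$. The whole line $e+\mathbb Ru$ therefore lies in $K_1\cup(-K_2)$. These lines and their negatives cover all points over $\pi(Q_I)$. ∎

We now drop assumption (A).

THEOREM 6.1. *Let $X$ be a real Banach space and $K\in\mathcal K(X)$. Then the following assertions are equivalent:*

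(i) *every nonempty compact subset of $X$ has a stable set;*

(ii) *every generic finite subset of $X$ has a stable set;*

(iii) *there are no odd holes and no complete cycles;*

(iv) *(L) or (M) holds.*

*If these assertions fail, then the nonempty compact sets that have a stable set form a closed nowhere dense family in the Hausdorff metric.*

*Proof.* The implication (i) ⇒ (ii) is trivial, (ii) ⇒ (iii) is Proposition 4.1(2), and (iv) ⇒ (i) is Proposition 3.2. The last assertion follows from Proposition 3.1.

(iii) ⇒ (iv). Suppose that (L) fails, and fix a strict cycle. Let $\mathcal V$ be the directed family of finite-dimensional subspaces that contain $u$ and this cycle. For $V\in\mathcal V$, the set $K\cap V$ is the epigraph of a restriction of $f$. Its interior in $V$ and its sets $P,I,N$ are the intersections of the original ones with $V$. So (A) holds in $V$, and Proposition 6.2 provides cones $K_1^V,K_2^V$ satisfying (M) for $K\cap V$.

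Take an ultrafilter $\mathcal U$ on $\mathcal V$ that contains all sets $\{V:V\supset V_0\}$, $V_0\in\mathcal V$. Put
$$K_i'=\{x\in X:\{V:x\in K_i^V\}\in\mathcal U\},\qquad i=1,2.$$
These are convex cones contained in $K$. If $x\in K$, then for every $V\in\mathcal V$ containing $x$, the point $x$ lies in one of $K_1^V,K_2^V,-K_1^V,-K_2^V$. One of these four alternatives holds on a member of $\mathcal U$. Thus $K\subset\pm(K_1'\cup K_2')$, and the closures of $K_1',K_2'$ satisfy (M). ∎

COROLLARY 6.1. *Let $K\in\mathcal K(X)$, and suppose that $\dim X\le3$, or $K\cup(-K)=X$, or $\operatorname{int}K\cap(-\operatorname{int}K)=\emptyset$. Then $K$ is solvable if and only if (L) holds. In the last case this means that $K$ lies in a closed half-space.*

*Proof.* If $K$ is solvable and (L) fails, Propositions 4.3 and 4.4(3), applied in any $V\in\mathcal V$, exclude all three cases. If $I=\emptyset$, then $w\ge0$ and $P=\operatorname{int}K$, which gives the last assertion. ∎

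*Remark 6.1.* The implication (iii) ⇒ (ii) has no counterpart for arbitrary finite relations. There is an orientation of the complement of the cycle on seven vertices in which all cliques are acyclic and which has no kernel [7, Figure 5]. It contains neither of our two obstructions.

## 7. Examples

Let $\mathcal W$ be a family of subsets of $[n]=\{1,\dots,n\}$ that is closed under taking supersets, with $[n]\in\mathcal W$ and $\emptyset\notin\mathcal W$. One object dominates another if the criteria in which it is no worse form a member of $\mathcal W$. The corresponding conic set is
$$K_{\mathcal W}=\{x\in\mathbb R^n:\{i:x_i\ge0\}\in\mathcal W\}.$$
It belongs to $\mathcal K(\mathbb R^n)$, with $u=(1,\dots,1)$ and $p(x)=\min_{T\in\mathcal W}\max_{i\in T}x_i$. Call $T$ *decisive* if $T\in\mathcal W$ and $[n]\setminus T\notin\mathcal W$.

THEOREM 7.1. *The set $K_{\mathcal W}$ is solvable if and only if some criterion belongs to all decisive sets, or $\mathcal W$ has exactly two minimal members.*

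*Proof.* Let $O_T$ be the open orthant in which the coordinates in $T$ are positive and the others negative. The orthants $O_T$ with decisive $T$ lie in $P$, and their union is dense in $P$. A functional positive on all of them has nonnegative coefficients, which vanish outside each decisive set. Conversely, if $i$ belongs to all decisive sets, then $x_i>0$ on $P$. So the first condition of the theorem is equivalent to (L). The second condition implies (M).

Assume that (M) holds and (L) fails. No singleton $\{i\}$ belongs to $\mathcal W$, since $i$ would then belong to every decisive set. Replacing $K_r$ by $\operatorname{cl}(K_r+\mathbb R^n_+)$, we may assume that the dual cones $K_r^*$, $r=1,2$, lie in $\mathbb R^n_+$. Choose $\ell_r\in K_r^*$ with the largest support, and denote this support by $T_r$. Membership in $K_r$ depends only on the coordinates in $T_r$. Hence $O_{T_r}\subset K_r$ and $T_r\in\mathcal W$.

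By (M), $P\subset K_1\cup K_2$. If $T$ contains neither $T_1$ nor $T_2$, then both $\ell_1$ and $\ell_2$ are negative at some point of $O_T$, so $T$ is not decisive. Since (L) fails, it follows that $T_1\cap T_2=\emptyset$.

Suppose that a member of $\mathcal W$ omits some $i\in T_1$ and some $j\in T_2$. Then $[n]\setminus\{i,j\}$ belongs to $\mathcal W$ and is not decisive, so $\{i,j\}\in\mathcal W$. Take $x\in O_{\{i,j\}}$ with $\ell_1(x)>0$ and $\ell_2(x)>0$. By (M), $x\in K_1\cup K_2$, say $x\in K_1$. Changing the sign of $x_j$ keeps $x$ in $K_1$. Thus $\{i\}\in\mathcal W$, a contradiction. So $T_1$ and $T_2$ are the only minimal members of $\mathcal W$, and Theorem 6.1 completes the proof. ∎

If every member of $\mathcal W$ is decisive, the criterion reduces to the presence of a vetoer, the familiar condition in the theory of proper voting games [8, 11, 12]. The second alternative adds something only when mutual domination is allowed.

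EXAMPLE 7.1. Consider the rule "no worse in at least $k$ of $n$ criteria", where $1<k<n$. All sets of size $n-1$ are decisive, and there are at least three minimal members. So this rule is not solvable, and an open dense family of compact subsets of $\mathbb R^n$ has no stable set.

EXAMPLE 7.2. Let $n=4$, and let the minimal members of $\mathcal W$ be $\{1,2\}$ and $\{3,4\}$. If $e_1,\dots,e_4$ are the unit vectors, then the vectors $u-4e_i$ form a strict cycle. Hence (L) fails, and the partial sums of this cycle form a set with no weakly minimal point. Nevertheless $K_{\mathcal W}$ is solvable, so the dimension bound in Corollary 6.1 is sharp. By Theorem 7.1, solvability is lost if $\{1,3\}$ is added as a third minimal member.
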